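# DUMMY VARIABLES AND THE SIZE OF BRANCH AND BOUND TREES FOR CONCAVE QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

The algorithm of Kalantari and Rosen bounds a concave quadratic function of $n$ variables by its linear convex envelope over a parallelepiped built from conjugate directions. We ask what is gained by first adjoining $r\le n$ variables which are constrained to equal zero.

Let $E$ be the initial error bound obtained with these dummy variables. We show that, for every problem and every $\gamma\ge4$, the error bound $\gamma E$ can be reached without them by a tree with at most $(2n+1)^{4r^2/(n\gamma)}$ leaves. We then show that the exponent is sharp up to a factor $O(\log n)$ when $\gamma\le cr^2/(n\log(en/r))$, where $c>0$ is an absolute constant. There exist problems with $2(n+r)$ constraints which are solved at the root with $r$ dummy variables and suitable directions, but which otherwise need $\exp(cr^2/(n\gamma))$ leaves to reach a gap of $\gamma E$, for each $\gamma\ge 1$ in this range. This holds for every tree which uses these envelopes, even if it branches on arbitrary hyperplanes and chooses new conjugate directions at each leaf. The main tool is a theorem which finds a large leaf in any subdivision of a compact convex set by a tree of hyperplanes.

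Keywords: Concave minimization, Conjugate directions, Branch and bound, Half-space depth.

## 1. Introduction

Let $Q$ be an $n\times n$ symmetric positive definite matrix and $\Omega$ a nonempty polytope. Our subject is the problem

$$(P):\qquad \psi^*=\min_{(x,y)\in\Omega}\ \phi(x)+d^Ty,\qquad \phi(x)=-\tfrac12x^TQx+h^Tx .$$

Let $K$ be the projection of $\Omega$ on the $x$-space. Kalantari and Rosen [10] choose $n$ directions which are $Q$-conjugate and enclose $K$ in the corresponding parallelepiped. The convex envelope of $\phi$ over it is linear, and it supplies the lower bounds of their branch and bound algorithm. They observe that these bounds depend on the directions chosen.

The choice can be enlarged in a way which appears to change nothing. Adjoin a vector $\xi\in\mathbb R^r$ of *dummy variables*, add $-\frac12|\xi|^2$ to the objective, and impose $\xi=0$. The problem is the same, but it has new conjugate directions, which mix $x$ with $\xi$. Can these shorten the computation, and by how much? Read in reverse, the question is how much harm can be done by eliminating $r$ equality constraints before the algorithm starts.

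We show that for $r\le n$ the answer is governed by $r^2/n$. At the root, dummy variables improve the best error bound by a factor of at most $(1+r/\sqrt n)^2$. Branching brings this factor down to $\gamma\ge4$ with at most $(2n+1)^{4r^2/(n\gamma)}$ leaves (Theorem 2.1). Conversely, $\exp(cr^2/(n\gamma))$ leaves can be necessary whenever $1\le\gamma\le cr^2/(n\log(en/r))$, whatever hyperplanes and conjugate directions are used (Theorem 5.1).

In particular, for large $n$ there is a problem with $4n$ constraints which the algorithm solves by $4n+1$ linear programs once $n$ dummy variables are adjoined and suitable directions are chosen. Without them, every tree based on these envelopes needs $e^{cn}$ leaves to solve it. The problem is obtained by a probabilistic argument.

Section 2 contains the definitions and the upper bound. Section 3 proves a general theorem on trees of hyperplanes. Section 4 constructs the constraints of the difficult problem, and section 5 derives the lower bound.

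### 1.1. Review of Previous Work

Rosen [17] built an enclosing box from the eigenvectors of $Q$. Kalantari and Rosen [10] allowed any conjugate set and gave the envelope and its error bound. Vavasis [21] bounded the cost of subdivision when the number of concave variables is fixed. Secant inequalities along many directions are used by Saxena, Bonami and Lee [18]. Nohra, Raghunathan and Sahinidis [12] use equality constraints to strengthen eigenvalue relaxations. Closest to our question is the work of Hladík, Hartman and Zamani [9], who study how norm bounds for this problem depend on the factorization of $Q$. We know of no earlier estimate of the effect of dummy variables on the size of the tree.

Our error bound is a sum of squared norms over a decomposition $Q=\sum v_iv_i^T$. For the $\ell_1$ norm, with no limit on the number of terms, its minimum is studied by Balan and Jiang [1] and by Bandeira, Mixon and Steinerberger [2]. For the related maximization which defines the 2-summing norm, Tomczak-Jaegermann [19] proved that $n$ terms suffice up to a constant factor.

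In integer programming, exponential lower bounds for trees with general disjunctions were proved by Dadush and Tiwari [4] and by Dey, Dubey and Molinaro [6], for systems with exponentially many inequalities. Gläser and Pfetsch [7] obtained sub-exponential bounds for systems of polynomial size through circuit complexity. Our polytopes have $O(n)$ facets, and our argument is geometric.

Several devices are borrowed. Lemma 2.1 is the finite form of Naimark's dilation, and Theorem 2.1 uses the perceptron argument of Novikoff [13]. Section 3 uses the depth of Tukey [20], and it weights subtrees by their sizes as in the Prover–Delayer games of proof complexity [3]. Section 4 follows the random polytope method of Gluskin [8], with a net obtained by Maurey's random rounding [14].

## 2. Mathematical Results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown.

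A *factorization* is a matrix $V=[v_1,\dots,v_N]$ with $VV^T=Q$. Given intervals $[\bar\beta_i,\beta_i]$, define

$$\Gamma(x)=\phi(x)-\tfrac12\sum_{i=1}^N(\beta_i-v_i^Tx)(v_i^Tx-\bar\beta_i).\tag{2.1}$$

The quadratic terms cancel, so $\Gamma$ is affine. At any point where each $v_i^Tx$ lies in its interval,

$$0\le\phi(x)-\Gamma(x)\le\tfrac18\sum_{i=1}^N(\beta_i-\bar\beta_i)^2 .$$

We call the right side the *error bound*. When the intervals are the ranges of the $v_i^Tx$ over $K$, we denote the function by $\Gamma_V$ and the error bound by $E(V)$. They are found by solving $2N$ linear programs.

**Lemma 2.1** With $r\ge0$ dummy variables, the initial envelopes of [10], restricted to $\xi=0$, are exactly the functions $\Gamma_V$ for which $V$ has $n+r$ columns. The error bound of [10] is $E(V)$.

*Proof.* Let $r=0$ and put $v_i=Qu_i/(u_i^TQu_i)^{1/2}$. The $u_i$ are conjugate if and only if $V^TQ^{-1}V=I$, that is, $VV^T=Q$. This substitution turns the formulas of [10, Theorems 2.3 and 2.4] into $\Gamma_V$ and $E(V)$.

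For $r>0$, apply this to $\operatorname{diag}(Q,I_r)$. Since $\xi=0$, only the first $n$ rows of a square factorization matter, and they form a factorization of $Q$. Conversely, given $V$, the rows of $Q^{-1/2}V$ are orthonormal. Complete them by $r$ rows to an orthogonal matrix. Appending these rows to $V$ gives a square factorization of $\operatorname{diag}(Q,I_r)$. ■

**Definition 2.1** A *tree* is a finite binary tree whose nodes carry regions. The root has region $\mathbb R^n$. The children of a node with region $P$ have regions $P\cap\{f\ge0\}$ and $P\cap\{f\le0\}$, where $f$ is any affine function.

To bound a leaf with region $P$, one chooses a factorization and intervals containing the values of the $v_i^Tx$ on $P\cap K$. The *lower bound* of the leaf is the minimum of $\Gamma(x)+d^Ty$ over the feasible points with $x\in P$, or $+\infty$ if there are none. Different leaves may use different factorizations. A leaf with error bound at most $\epsilon$ has lower bound at least $\psi^*-\epsilon$.

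**Theorem 2.1** Let $V$ be a factorization with $n+r$ columns, let $q=\min(r,n)$, and let $k\ge1$ be an integer. There are a single set of $Q$-conjugate directions and a tree with at most $(2n+1)^{k-1}$ leaves such that each leaf has error bound at most

$$\Big(1+\frac q{\sqrt{nk}}\Big)^2E(V).$$

All cuts are parallel to facets of the parallelepiped defined by these directions.

*Proof.* After a linear change of variables, $Q=I$. Let $w(v)$ be the length of the range of $v^Tx$ over $K$. For a matrix $M$ with columns $m_i$, put $\|M\|_w^2=\sum w(m_i)^2$, so that $E(V)=\frac18\|V\|_w^2$.

Write $V=[B,R]$, where $R$ consists of the $r$ columns with smallest $w$. Since $RR^T\preceq I$ and $R$ has rank at most $q$,

$$\|R\|_F^2\le q,\qquad \|R\|_w^2\le\frac r{n+r}\|V\|_w^2\le\frac qn\|V\|_w^2.\tag{2.2}$$

Let $S=BB^T$ and write $B=S^{1/2}U$ with $U$ orthogonal. The columns $u_j$ of $U$ are our directions. From $I-S=RR^T$ we get

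$$U-B=(I-S^{1/2})U=RZ,\qquad Z=R^T(I+S^{1/2})^{-1}U,\qquad \|Z\|_F\le\|R\|_F .$$

Let $\zeta(x)$ be $R^Tx$ minus the vector of midpoints of the ranges of its entries. Put $\tau=\|R\|_w/(2\sqrt k)$. Then $|\zeta(x)|^2\le k\tau^2$ on $K$, and there are constants $\mu_j$ such that

$$|u_j^Tx-\mu_j-z_j^T\zeta(x)|\le \tfrac12w(b_j),\qquad x\in K,\tag{2.3}$$

where $b_j$ and $z_j$ are the columns of $B$ and $Z$.

Say that a node with region $P$ has *level* $i$ and *center* $g$ if $|\zeta(x)-g|^2\le i\tau^2$ on $P\cap K$. The root has level $k$ and center $0$. With such a node associate the box

$$|u_j^Tx-\mu_j-z_j^Tg|\le \tfrac12w(b_j)+\tau|z_j|,\qquad j=1,\dots,n.\tag{2.4}$$

At level 1, (2.3) shows that $P\cap K$ lies in this box, and we make the node a leaf.

At level $i>1$, branch successively on the inequalities of (2.4) with $z_j\ne0$. The others already hold on $K$. The part inside all of them becomes a leaf. On each of the at most $2n$ outer parts, (2.3) gives $\pm z_j^T(\zeta(x)-g)\ge\tau|z_j|$ for $x\in K$, with a fixed $j$ and sign. For $g'=g\pm\tau z_j/|z_j|$ it follows that

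$$|\zeta(x)-g'|^2\le|\zeta(x)-g|^2-\tau^2 .$$

Thus each outer part has level $i-1$, and there are at most $(2n+1)^{k-1}$ leaves in all.

By (2.2), the diagonal of each box (2.4) has length at most

$$\|B\|_w+2\tau\|Z\|_F\le\Big(1+\frac q{\sqrt{nk}}\Big)\|V\|_w .\qquad■$$

**Corollary 2.1** Some set of conjugate directions has initial error bound at most $(1+q/\sqrt n)^2E(V)$. For $\gamma\ge4$, the error bound $\gamma E(V)$ is reached with at most $(2n+1)^{4q^2/(n\gamma)}$ leaves.

*Proof.* For $r\ge1$, take $k=1$ and $k=\lceil4q^2/(n\gamma)\rceil$, respectively. The case $r=0$ is trivial. ■

### 2.1. An Example

Let $h=0$, let $x^TQx=x_1^2+x_2^2+(x_1+x_2)^2$, and let $K$ be given by $|x_1|,|x_2|,|x_1+x_2|\le1$. In the metric of $Q$, this is a regular hexagon of circumradius $\sqrt2$. If the first of two conjugate directions makes the angle $\theta\in[0,\pi/6]$ with the nearest vertex, the error bound is

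$$\cos^2\theta+\cos^2(\pi/6-\theta)\ge 7/4 .$$

With one dummy variable we may use

$$x^TQx+\xi^2=(x_1+\xi/\sqrt3)^2+(x_2+\xi/\sqrt3)^2+(x_1+x_2-\xi/\sqrt3)^2,$$

and the error bound becomes $3/2$.

## 3. A Large Leaf in Every Tree

We show that some leaf of any tree contains every point of $K$ in a ball of small codimension. The center of the ball lies in $K$, but the ball may extend far outside $K$.

We use two facts about log-concave functions. Their marginals are log-concave (Prékopa [15]). Under a log-concave probability density, each half-space containing the centroid has probability at least $1/e$ (Grünbaum's inequality, see [11]).

Let $L\subset\mathbb R^n$ be an affine subspace of dimension $p\ge1$, and let $\mu_L$ be the measure on $L$ with density $(2\pi)^{-p/2}e^{-|x|^2/2}$. For a closed convex set $S\subset L$ and a point $z\in L$, define the *depth*

$$\delta_L(S,z)=\inf_u\ \mu_L\{x\in S:\ u^T(x-z)\ge0\},$$

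where $u$ ranges over the unit vectors parallel to $L$.

A point of positive depth is interior to $S$ in $L$. One can choose $u$ so that $z^T(x-z)\ge0$, and hence $|x|^2\ge|z|^2+|x-z|^2$, on the corresponding half of $L$. This gives

$$\delta_L(S,z)\le\tfrac12e^{-|z|^2/2}.\tag{3.1}$$

As a function of $z$, the depth is an infimum of continuous monotone functions of linear forms. Together with (3.1), this shows that $\{z:\delta_L(S,z)\ge t\}$ is convex and compact for each $t>0$.

Let $\Phi$ denote the standard normal distribution function.

**Lemma 3.1** Let $\dim L\ge2$ and $\delta_L(S,z)>0$. Let $v$ be a unit vector parallel to $L$, and suppose $v^T(x-z)\le b$ on $S$, where $b=\infty$ is allowed. For $L'=\{x\in L:v^T(x-z)=0\}$,

$$\delta_{L'}(S\cap L',z)\ge\delta_L(S,z)/\Phi(b).$$

*Proof.* Fix a unit vector $u$ parallel to $L'$. With $t=v^T(x-z)$, the density of $\mu_L$ is $\Phi'(t)g(x)$, where

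$$g(x)=(2\pi)^{-(p-1)/2}e^{-(|x|^2-t^2)/2}.$$

The function $g$ is log-concave, and on $L'$ it is the density of $\mu_{L'}$. Let $\Psi(t,s)$ be the $(p-1)$-dimensional integral of $g$ over

$$\{x\in S:\ v^T(x-z)=t,\ \ u^T(x-z)\ge s\}.$$

By Prékopa's theorem, $\Psi$ is log-concave on $\mathbb R^2$. It is positive near the origin, because $z$ is interior to $S$. A supergradient of $\log\Psi$ at the origin therefore gives

$$\Psi(t,s)\le\Psi(0,0)\,e^{\alpha t-\lambda s}\qquad\text{for all }t,s.$$

Here $\lambda>0$, since $\Psi(0,s)>\Psi(0,0)$ for $s<0$. Put $\kappa=\alpha/\lambda$, so that $\Psi(t,\kappa t)\le\Psi(0,0)$ for all $t$. The half-space $(u-\kappa v)^T(x-z)\ge0$ now shows that

$$\delta_L(S,z)\le\int_{-\infty}^b\Phi'(t)\Psi(t,\kappa t)\,dt\le\Phi(b)\Psi(0,0).$$

The infimum of $\Psi(0,0)$ over $u$ is $\delta_{L'}(S\cap L',z)$. ■

**Theorem 3.1** Let $K\subset\mathbb R^n$ be a compact convex set containing $0$, and let $\sigma>0$. For every tree with $T$ leaves there are a leaf region $P$, a point $z\in K$ and a linear subspace $F$ such that

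$$|z|^2\le5\sigma^2\log T,\qquad \operatorname{codim}F\le20\log T,$$

$$K\cap\{z+x:\ x\in F,\ |x|\le\sigma\}\subset P .$$

*Proof.* By scaling, $\sigma=1$. The case $T=1$ is trivial. If $n\le20\log T$, take $z=0$ and $F=\{0\}$. We may thus assume $n>18\log T+1$. Every subspace constructed below has codimension at most $18\log T$, and so has dimension at least 2.

We descend from the root. At a node with region $P$ and $T'$ leaves in its subtree, we keep an affine subspace $L$ of codimension $j$, a closed convex set $S\subset L$ and a point $z\in K\cap L$ such that

$$K\cap S\subset P,\qquad j\le\log_2\frac T{T'},\qquad\delta_L(S,z)\ge\frac{T'}{2T}e^{-j}.\tag{3.2}$$

At the root, take $L=S=\mathbb R^n$ and $z=0$.

Suppose the node branches into the half-spaces $H^+$ and $H^-$, whose subtrees have $T^+\le T^-$ leaves. Put

$$t=\frac{T^+}{2T}e^{-j},\qquad Z=\{x\in L:\ \delta_L(S,x)\ge t/e\}.$$

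The set $Z$ is compact and convex, and it contains $z$.

*Case 1: $Z$ meets $K\cap H^+$ at a point $z'$.* Choose a hyperplane $L'$ of $L$ through $z'$ on which the branching function is constant. Then $L'\subset H^+$. Move to the smaller child with $L'$, $S\cap L'$ and $z'$. Lemma 3.1 with $b=\infty$ shows that the new depth is at least $t/e$. Since $T^+\le T'/2$, (3.2) is preserved.

*Case 2: $Z$ is disjoint from $K\cap H^+$.* There is a closed half-space $H\supset Z$ which is disjoint from $K\cap H^+$. We claim that $\mu_L(S\setminus H)<t$. Otherwise the centroid of $\mu_L$ restricted to the convex set $S\setminus H$ would have depth at least $t/e$, by Grünbaum's inequality. It would thus lie in $Z$ and outside $H$, which is impossible.

Move to the larger child with $L$, $S\cap H$ and $z$. We have $K\cap H\subset H^-$, and the depth of $z$ falls by at most $t$. Since $T'-T^+=T^-$, (3.2) is preserved.

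We arrive at a leaf with $j\le\log_2T$ and depth at least $e^{-j}/(2T)$. If $S$ does not contain the unit ball of $L$ about $z$, then $v^T(x-z)\le1$ on $S$ for some unit vector $v$ parallel to $L$. Pass to the section of Lemma 3.1, which multiplies the depth by at least $1/\Phi(1)>7/6$. After $i$ such steps, (3.1) gives

$$\tfrac12|z|^2+i\log\tfrac76\le j+\log T\le2.45\log T .$$

Hence $|z|^2\le5\log T$ and $i+j\le18\log T$, so the process stops. At that point $S$ contains the unit ball of $L$ about $z$, and we take $F=L-z$. ■

## 4. The Constraint Matrix

We now construct a matrix $A$ with $m=n+r$ columns such that $AA^T$ has no approximate factorization into $n+r/2$ combinations of these columns with small coefficients. The property must survive changes of low rank, because Theorem 3.1 discards some dimensions.

Let $d_j(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $j$. A *Gaussian* matrix has independent standard normal entries. For an $a\times b$ Gaussian matrix $\Xi$ we have $\mathbb E\|\Xi\|\le\sqrt a+\sqrt b$. A 1-Lipschitz function of $\Xi$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/2}$. For both facts see [5].

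**Lemma 4.1** Let $\Xi$ be an $a\times b$ Gaussian matrix with $a\le b$, and let $j\le a/200$. For every fixed $M$,

$$\Pr\big[d_j(\Xi-M)\le\tfrac15\sqrt{ab}\,\big]\le e^{-ab/50}.$$

*Proof.* We have $d_{2j}(\Xi)\ge\|\Xi\|_F-\sqrt{2j}\,\|\Xi\|$. Comparison with the sum of the absolute values of the entries gives $\mathbb E\|\Xi\|_F\ge\sqrt{2ab/\pi}$. Hence $\mathbb E\,d_{2j}(\Xi)\ge0.59\sqrt{ab}$.

For an independent copy $\Xi'$,

$$d_j(\Xi-M)+d_j(\Xi'-M)\ge d_{2j}(\Xi-\Xi').$$

Since $\Xi-\Xi'$ is distributed as $\sqrt2\,\Xi$, we get $\mathbb E\,d_j(\Xi-M)\ge0.4\sqrt{ab}$. The result follows because $d_j$ is 1-Lipschitz. ■

Fix $\varepsilon=10^{-13}$ and put $\Lambda=\log(en/r)$.

**Theorem 4.1** There is an absolute constant $c_1>0$ with the following property. Let $1\le r\le n$, $m=n+r$ and $N=n+\lfloor r/2\rfloor$, and suppose that $\rho=c_1r^2/(n\Lambda)\ge1$. Then there is an $n\times m$ matrix $A$ of rank $n$, with $\|A\|\le1$ and with a constant positive last row, for which no $m\times N$ matrix $C$ and $n\times N$ matrix $X$ satisfy all of the following:

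(i) the columns $C_i$ of $C$ have $\sum_i\|C_i\|_1^2\le\rho m$;

(ii) $\operatorname{rank}(AC-X)\le2\varepsilon r$;

(iii) $\|X\|\le2$ and $\|XX^T-AA^T\|_F\le3\sqrt{\varepsilon r}$.

*Proof.* Since $n\ge r\ge1/c_1$, both $n$ and $r$ are large when $c_1$ is small. Put

$$\eta=\frac{\varepsilon r}{m\sqrt\rho},\qquad \nu=\frac{4\rho m^2}{\varepsilon r}.$$

Let $\mathcal Y$ be the finite family of matrices $Y=\eta^2ZZ^T-\tilde D$ of the following kind. The matrix $Z$ is $m\times N$ and integral, and the absolute values of its entries sum to at most $\nu$. The matrix $\tilde D$ is diagonal, nonnegative and integral, with trace at most $4\varepsilon r$. The family does not depend on $A$.

*Step 1. If $\|A\|\le1$ and (i)–(iii) hold, then some $Y\in\mathcal Y$ satisfies*

$$d_{4\varepsilon r}\big(A(Y-I)A^T\big)\le17\sqrt{\varepsilon r}.\tag{4.1}$$

Round the entries of $C$ independently to adjacent multiples of $\eta$, preserving their means. Write the result as $\eta Z=C+\Delta$. The entry $\Delta_{ji}$ has absolute value at most $\eta$ and variance at most $\eta|C_{ji}|$. Also $\mathbb E|Z_{ji}|=|C_{ji}|/\eta$.

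By (i), $\sum\|C_i\|_1\le m\sqrt\rho$. Writing $s_i=\mathbb E|\Delta_i|^2\le\eta\|C_i\|_1$, we obtain

$$\sum s_i\le\varepsilon r,\qquad\sum s_i^2\le\eta^2\rho m\le\varepsilon r,\qquad \mathbb E\sum|Z_{ji}|\le\nu/4 .$$

The matrix $D=\mathbb E\,\Delta\Delta^T$ is diagonal, with trace at most $\varepsilon r$. Independence gives

$$\mathbb E\|\Delta\Delta^T-D\|_F^2\le\sum\mathbb E|\Delta_i|^4\le\sum(s_i^2+\eta^2s_i)\le2\varepsilon r .$$

Round the diagonal of $D$ to integers in the same way, obtaining $\tilde D$. Then $\mathbb E\|D-\tilde D\|_F^2\le\varepsilon r$ and $\mathbb E\operatorname{tr}\tilde D\le\varepsilon r$. Consider

$$\begin{aligned}R&=(X+A\Delta)(X+A\Delta)^T-XX^T-A\tilde DA^T\\&=X\Delta^TA^T+A\Delta X^T+A(\Delta\Delta^T-D)A^T+A(D-\tilde D)A^T .\end{aligned}$$

The estimates above give $(\mathbb E\|R\|_F^2)^{1/2}\le(2+2+\sqrt2+1)\sqrt{\varepsilon r}\le7\sqrt{\varepsilon r}$. By Markov's inequality, each of the conditions

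$$\|R\|_F\le14\sqrt{\varepsilon r},\qquad\sum|Z_{ji}|\le\nu,\qquad\operatorname{tr}\tilde D\le4\varepsilon r$$

fails with probability at most $1/4$. Fix an outcome which satisfies all three, and let $Y$ be the corresponding member of $\mathcal Y$.

By (ii), $\eta AZ$ differs from $X+A\Delta$ by a matrix of rank at most $2\varepsilon r$. Hence $A(Y-I)A^T$ differs from $R+XX^T-AA^T$ by a matrix of rank at most $4\varepsilon r$. With (iii), this proves (4.1).

*Step 2. If $c_1$ is small enough, then $\log|\mathcal Y|\le nr/240000$.*

There are at most $(2e(1+m^2/\nu))^\nu$ choices of $Z$ and at most $4^m$ choices of $\tilde D$. As $\nu\ge16m$, we get $|\mathcal Y|\le(6(1+m^2/\nu))^\nu$.

Put $\theta=4c_1/\varepsilon$ and assume $\theta\le1$. Then $\theta nr/\Lambda\le\nu\le4\theta nr/\Lambda$ and $m^2/\nu\le4e^{2\Lambda}/\theta$. Since $\Lambda\ge1$,

$$\log|\mathcal Y|\le4\theta\big(2+\log(30/\theta)\big)\,nr .$$

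The coefficient of $nr$ tends to zero with $c_1$.

*Step 3. With positive probability, a random $A$ violates (4.1) for every $Y\in\mathcal Y$.*

Let the first $n-1$ rows of $5\sqrt n\,A$ be Gaussian, and let its last row consist of ones. Then $A$ has rank $n$ almost surely. With probability at least $1-e^{-n/2}$ we have $5\sqrt n\,\|A\|\le2\sqrt n+2\sqrt m$, so that $\|A\|\le1$.

Fix $Y\in\mathcal Y$. Its rank is at most $N+4\varepsilon r$, so its kernel has dimension at least $k=\lceil r/4\rceil$. Put $p=\lfloor(n-1)/2\rfloor$, and note that $p\ge n/3\ge k$. Let $G_1$ and $G_2$ be two disjoint blocks of $p$ Gaussian rows. The matrix $25nA(Y-I)A^T$ has the submatrix $G_1(Y-I)G_2^T$. In an orthonormal basis of $\mathbb R^m$ which begins with $k$ vectors of $\ker Y$, this submatrix takes the form

$$M-H_1H_2^T,$$

where $H_1$ and $H_2$ are $p\times k$ Gaussian matrices and $M,H_1,H_2$ are independent.

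Let $\ell=\lfloor k/200\rfloor+1\ge r/800$. By Lemma 4.1, $d_{\ell-1}(H_1)^2>kp/25$ except with probability $e^{-kp/50}$. In that case the $\ell$ largest singular values of $H_1$ exceed $\sqrt p/5$. Condition on $M$ and on such an $H_1$.

Let $J$ be the $\ell\times p$ matrix whose rows are the corresponding left singular vectors, each divided by its singular value. Then $\|J\|\le5/\sqrt p$, and $JH_1H_2^T$ is an $\ell\times p$ Gaussian matrix. Since $4\varepsilon r\le\ell/200$, a second use of Lemma 4.1 gives

$$d_{4\varepsilon r}(M-H_1H_2^T)\ge\frac{\sqrt p}5\,d_{4\varepsilon r}(JM-JH_1H_2^T)>\frac{p\sqrt\ell}{25},$$

except with probability $e^{-\ell p/50}$. Thus, except with probability $2e^{-nr/120000}$,

$$d_{4\varepsilon r}\big(A(Y-I)A^T\big)>\frac{p\sqrt\ell}{625n}\ge\frac{\sqrt r}{60000}>17\sqrt{\varepsilon r}.$$

By Step 2, the total probability of failure is at most $e^{-n/2}+2e^{-nr/240000}$, which is less than 1 for small $c_1$. Step 1 completes the proof. ■

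## 5. The Lower Bound

Let $A=[a_1,\dots,a_m]$ be the matrix of Theorem 4.1. Consider the following problem, in which $Q=AA^T$ and there are no $y$ variables:

$$(P_A):\qquad\min_{x\in K}\ \phi(x)=-\sum_{j=1}^m\Big[\tfrac12(a_j^Tx)^2+a_j^Tx\Big],\qquad K=\{x:\ |a_j^Tx|\le1,\ j=1,\dots,m\}.$$

A translation places $K$ in the nonnegative orthant, as in [10], without changing any gap.

**Theorem 5.1** There is an absolute constant $c>0$ such that the following hold whenever $1\le r\le n$ and $1\le\gamma\le cr^2/(n\log(en/r))$.

(i) With $r$ dummy variables and suitable conjugate directions, the algorithm of [10] solves $(P_A)$ exactly at the root. Its error bound there is $E=m/2$, and $\psi^*=-3E$.

(ii) Suppose every leaf of a tree for $(P_A)$ has a lower bound of at least $\psi^*-\gamma E$, obtained from (2.1) with conjugate directions of its own and at most $r/2$ dummy variables. Then the number of leaves is at least

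$$\exp\Big(\frac{c\,r^2}{n\gamma}\Big).$$

*Proof.* Take $c=\min(c_1/20,\ \varepsilon^2/400)$. Then $\rho\ge20\gamma$, and Theorem 4.1 applies.

(i) The last row of $A$ is constant and positive, so some $x^*$ has $a_j^Tx^*=1$ for all $j$. Hence each $a_j^Tx$ has range $[-1,1]$ on $K$. The factorization $V=A$ gives

$$E(A)=m/2,\qquad\Gamma_A(x)=-m/2-\sum_ja_j^Tx .$$

The unique minimizer of $\Gamma_A$ over $K$ is $x^*$, and $\Gamma_A(x^*)=\phi(x^*)=-3m/2$. By Lemma 2.1, the algorithm finds $x^*$ and fathoms the root.

(ii) Let $T$ be the number of leaves, and put $\sigma^2=5\gamma m/(\varepsilon r)\ge1$. Apply Theorem 3.1 with the Euclidean norm $(x^TQx)^{1/2}$, obtaining $P$, $z$ and $F$. Since

$$\sum_j(a_j^Tz)^2=z^TQz\le5\sigma^2\log T,$$

at most $20\sigma^2\log T$ indices have $|a_j^Tz|>\frac12$. Let $F'$ be the subspace of $F$ on which $a_j^Tx=0$ for these indices. Then $\operatorname{codim}F'\le40\sigma^2\log T$. The symmetric convex set

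$$K'=\tfrac12K\cap\{x:x^TQx\le\sigma^2\}\cap F'$$

satisfies $z+K'\subset K$, and therefore $z+K'\subset P\cap K$.

Let $V$ be the factorization used at this leaf. After appending zero columns, it has $N=n+\lfloor r/2\rfloor$ columns. Put $\omega_i=\max_{x\in K'}v_i^Tx$. The $i$-th interval of the leaf contains $v_i^Tz\pm\omega_i$. Since $\phi\le m/2$ on $K$, (2.1) gives

$$-\frac{3m}2-\frac{\gamma m}2\le\Gamma(z)\le\frac m2-\frac12\sum_i\omega_i^2 .$$

Hence $\sum\omega_i^2\le5\gamma m$.

The relative interiors of the three sets which define $K'$ all contain $0$. The support function of $K'$ is therefore the infimal convolution of their support functions, and the infimum is attained [16, Corollary 16.4.1]. Using linear programming duality for the first set, we can write

$$v_i=AC_i+Q^{1/2}W_i+f_i,\qquad f_i\perp F',\qquad\omega_i=\tfrac12\|C_i\|_1+\sigma|W_i| .$$

The matrices $C$ and $W$ with these columns satisfy

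$$\sum_i\|C_i\|_1^2\le20\gamma m\le\rho m,\qquad\|W\|_F^2\le5\gamma m/\sigma^2=\varepsilon r .$$

Let $W_0$ be obtained from $W$ by setting its singular values greater than 1 to zero. There are at most $\varepsilon r$ of these. Put

$$U=Q^{-1/2}V,\qquad X=Q^{1/2}(U-W_0).$$

We have $UU^T=I$, $\|W_0\|\le1$ and $\|Q\|\le1$. It follows that $\|X\|\le2$ and

$$\|XX^T-Q\|_F\le\|W_0W_0^T-UW_0^T-W_0U^T\|_F\le3\sqrt{\varepsilon r}.$$

Thus conditions (i) and (iii) of Theorem 4.1 hold, and its condition (ii) must fail. But

$$X-AC=Q^{1/2}(W-W_0)+[f_1,\dots,f_N]$$

has rank at most $\varepsilon r+\operatorname{codim}F'$. Therefore $40\sigma^2\log T>\varepsilon r$, and

$$\log T>\frac{\varepsilon^2r^2}{200\gamma m}\ge\frac{c\,r^2}{n\gamma}.\qquad■$$

**Corollary 5.1** Let $r=n$ be sufficiently large. Without dummy variables, every tree with bounds (2.1) which solves $(P_A)$ to a tolerance of at most $|\psi^*|/3$ has at least $e^{cn}$ leaves.

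*Proof.* An incumbent value is at least $\psi^*$, so each fathomed leaf has lower bound at least $\psi^*-E$. Apply Theorem 5.1 with $\gamma=1$. ■

**Remark 1.** Theorem 5.1 allows the intervals to be recomputed exactly at every leaf. It also allows a node to discard the points where $\Gamma$ exceeds the incumbent value, since this is a branching with one child fathomed. It does not cover concavity cuts or stronger relaxations, such as semidefinite ones.

**Remark 2.** The full range of $\gamma$ cannot be obtained by counting the parallelepipeds needed to cover $K$. Take $r=n$ and coordinates with $Q=I$, so that $K$ lies in the ball of radius $\sqrt{2n}$. By the usual estimate for spherical caps, a randomly rotated cube of half-side $2\sqrt{\log4n}$ about the origin contains any given point of this ball with probability at least $\frac12$. The ball has a 1-net of size $e^{O(n\log n)}$. Hence $O(n\log n)$ such cubes, with half-sides enlarged by 1, cover $K$. Each has error bound $O(E\log n)$. By Theorem 5.1, a tree of the same accuracy needs $e^{\Omega(n/\log n)}$ leaves.

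## 6. Concluding Remarks and Future Work

Variables which are fixed at zero can have an exponential effect on the algorithm of [10]. Up to $\sqrt n$ of them improve the best initial error bound by a factor of at most 4. For fixed $0<\alpha\le\frac12$ and large $n$, about $n^{1/2+\alpha}$ of them can replace a tree with $\exp(cn^{2\alpha})$ leaves by a single node. In the variables $t_j=a_j^Tx$, problem $(P_A)$ is separable and has $r$ equality constraints, so the same loss can result from eliminating equations.

Three questions remain. The first is to remove the factor $\log n$ between the exponents in Corollary 2.1 and Theorem 5.1. The second is to find explicit examples of moderate size, since our matrix is random and our constants are very small. The third is to find a good rectangular factorization efficiently when the formulation of the problem does not suggest one.
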